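\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,mathtools,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage{geometry}
\usepackage{hyperref}

\setlist[enumerate]{label=(\roman*)}
\floatstyle{ruled}
\newfloat{oracle}{htbp}{ora}
\floatname{oracle}{Oracle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\LPsep}{\operatorname{LPsep}_{P}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dualnorm}[1]{\lVert #1\rVert^{*}}
\newcommand{\R}{\mathbb{R}}

\title{Lazy Conditional Gradients without Epochs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Lazy conditional gradient algorithms minimize a smooth convex
  function using a weak separation oracle in place of linear
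  optimization. Braun, Pokutta, and Zink proved that their
  parameter-free lazy algorithm keeps the \(O(1/t)\) rate of the
  Frank--Wolfe algorithm. Their proof cuts the run into epochs, bounds
  the length of an epoch in two regimes, and sums over dyadic scales.
  We replace these steps by one inequality and one integral, and obtain
  a stronger bound for the same algorithm under the same assumptions.
  We also shorten the analysis of the online variant.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

We consider the problem
\[
  \min_{x \in P} f(x)
\]
for a polytope \(P\) and a smooth convex function \(f\) with curvature
at most \(C\). The Frank--Wolfe, or conditional gradient, algorithm
\citep{FW56,LP66} minimizes a linear function over \(P\) in each
iteration, and this can dominate its running time. \citet{BPZ19} showed
that the much less demanding Oracle~\ref{ora:sep} suffices. A call to it
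can often be answered with a vertex found earlier. A call is
\emph{positive} if it returns a vertex and \emph{negative} otherwise.

\begin{oracle}
  \caption{Weak separation \(\LPsep(c,x,\Phi,K)\) \citep{BPZ19}}
  \label{ora:sep}
  \begin{algorithmic}
    \REQUIRE \(c \in \R^{n}\), \(x \in P\), threshold \(\Phi > 0\),
      accuracy \(K \geq 1\)
    \ENSURE a vertex \(v\) of \(P\) with \(c(x-v) > \Phi/K\), or
      \textbf{false}, which is allowed only if
      \(\max_{z \in P} c(x-z) \leq \Phi\)
  \end{algorithmic}
\end{oracle}

Their main convergence theorem concerns a parameter-free algorithm,
which performs a line search after a positive call and halves the
threshold after a negative one. It states that, starting from primal gap
at most \(2\Phi_{0}\), the algorithm reaches an \(\varepsilon\)-optimal
iterate \(x_{t}\) with
\begin{equation}
  \label{eq:BPZ}
  t \leq
  \left\lceil \log \frac{\Phi_{0}}{\varepsilon} \right\rceil + 1
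  + 4K \left\lceil \log \frac{\Phi_{0}}{KC} \right\rceil
  + \frac{16K^{2}C}{\varepsilon},
\end{equation}
where \(\log\) is the binary logarithm \citep[Theorem~4.2]{BPZ19}.
The proof groups the iterations into \emph{epochs} of constant threshold
\(\Phi\). It bounds the length of an epoch separately for
\(\Phi \geq KC\) and \(\Phi < KC\), counts the epochs of the first kind,
and sums a geometric series over those of the second kind.

We show that the epochs can be dispensed with. A positive call moves the
primal gap across an interval, and the area over this interval under the
fixed curve
\begin{equation}
  \label{eq:w}
  w(\eta) \coloneqq \frac{4K}{\eta} + \frac{8K^{2}C}{\eta^{2}}
\end{equation}
is always at least \(1\). As the intervals do not overlap, an integral
of \(w\) counts all positive calls at once, regardless of how the
negative calls are interleaved with them.

\subsection*{Related Work}

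The oracle and all three algorithms below are due to \citet{BPZ19}. So
are the invariants relating the threshold to the primal gap, and the
count of negative calls; we reprove what we use. The epoch argument has
become the usual analysis of lazy methods. It is used for lazy gradient
sliding \citep{LPZZ17}, blended conditional gradients \citep{BPTW19},
their pairwise version \citep[Theorem~3.6]{TTP21}, and optimization over
measures \citep[Theorem~4.5]{HW25}. The monograph of
\citet[Theorem~3.15]{CGM22} presents the theorem under an additional
upper bound on \(\Phi_{0}\), which rules out the regime of large
thresholds. We make no such assumption.

Our argument draws on two older ideas. First, a positive call acts on
the primal gap like a Frank--Wolfe step with a multiplicatively
approximate oracle, as studied by \citet{LJSP13}, even though the
returned vertex need not approximately solve the linear problem. Second,
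bounding the length of a decreasing process by the integral of its
reciprocal progress is a technique of \citet{KUW88}, also known as
variable drift; see \citet{Len17}. We are not aware of an earlier use of
this technique for lazy conditional gradients. No result of these papers
is needed in our proofs.

The online algorithm is a lazy version of that of \citet{HK12}. For a
potential-based analysis of online Frank--Wolfe with a linear
optimization oracle, see \citet{WGKT25}.

\subsection*{Contribution}

\begin{enumerate}
\item \emph{A proof without epochs.} Our main result is a short proof of
  \eqref{eq:BPZ} with no epochs, no distinction between large and small
  thresholds, and no sum over scales. It lowers the leading constant
  from \(16\) to \(8\), and it adapts to the dual gap and to other
  threshold updates.
\item \emph{A shorter online analysis.} As a secondary result, we obtain
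  the online rates by examining only the rounds in which the
  algorithm's error bound does not decrease. This avoids solving and
  then estimating a quadratic inequality.
\end{enumerate}

\subsection*{Outline}

Section~\ref{sec:preliminaries} records what the two oracle answers
imply. Section~\ref{sec:basic} treats the introductory variant with
prescribed step sizes. The main proof is in Section~\ref{sec:free} and
depends only on Section~\ref{sec:preliminaries}. The online variant
follows in Section~\ref{sec:online}.

\section{Preliminaries}
\label{sec:preliminaries}

All functions are convex and differentiable on a neighborhood of \(P\).
A function \(f\) has \emph{curvature} at most \(C > 0\) if
\[
  f((1-\gamma)x + \gamma y)
  \leq f(x) + \gamma \nabla f(x)(y-x) + C\gamma^{2}/2
  \qquad (x,y \in P,\ 0 \leq \gamma \leq 1).
\]
Let \(x^{*}\) minimize \(f\) over \(P\), and let
\(h_{t} \coloneqq f(x_{t}) - f(x^{*})\) be the \emph{primal gap} of the
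iterate \(x_{t}\).

Consider a call \(\LPsep(\nabla f(x),x,\Phi,K)\). If it is negative,
then convexity gives
\begin{equation}
  \label{eq:negative}
  f(x) - f(x^{*}) \leq \max_{z \in P} \nabla f(x)(x-z) \leq \Phi.
\end{equation}
The middle term is the \emph{dual gap} at \(x\). If the call returns a
vertex \(v\), then the definition of curvature gives
\begin{equation}
  \label{eq:positive}
  f(x) - f((1-\gamma)x + \gamma v)
  \geq \gamma \left( \frac{\Phi}{K} - \frac{C\gamma}{2} \right)
  \qquad (0 \leq \gamma \leq 1).
\end{equation}

\section{Lazy Conditional Gradient with Prescribed Steps}
\label{sec:basic}

For completeness we begin with the variant that \citet{BPZ19} use as an
illustration. The proof in this section is theirs, merged into a single
induction and with the last computation written out.

Given \(x_{1} \in P\), a bound \(\Phi_{0} \geq h_{1}\), and step sizes
\(\gamma_{t}\), iteration \(t\) defines \(\Phi_{t}\) by
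\begin{equation}
  \label{eq:basic}
  (1 + \gamma_{t}/K)\,\Phi_{t} = \Phi_{t-1} + C\gamma_{t}^{2}/2
\end{equation}
and calls \(\LPsep(\nabla f(x_{t}),x_{t},\Phi_{t},K)\). It sets
\(x_{t+1} = (1-\gamma_{t})x_{t} + \gamma_{t}v_{t}\) if a vertex
\(v_{t}\) is returned, and \(x_{t+1} = x_{t}\) otherwise.

\begin{theorem}[{\citealp[Theorem~3.1]{BPZ19}}]
  Let \(M \coloneqq \max\{C,\Phi_{0}\}\) and
  \(\gamma_{t} \coloneqq \frac{2(K^{2}+1)}{K(t+K^{2}+2)}\). Then for all
  \(t \geq 1\),
  \[
    h_{t} \leq \Phi_{t-1} \leq KM\gamma_{t}
    = \frac{2M(K^{2}+1)}{t+K^{2}+2}.
  \]
\end{theorem}

\begin{proof}
The steps are feasible, as \(\gamma_{1} \leq 1\) is equivalent to
\((K-1)(K^{2}-K+2) \geq 0\). The claim holds for \(t=1\) because
\(K\gamma_{1} \geq 1\). Assume it for \(t\). A negative call gives
\(h_{t+1} \leq \Phi_{t}\) by \eqref{eq:negative}. So does a positive
call, since by \eqref{eq:basic} the right-hand side of
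\eqref{eq:positive} is \(\Phi_{t-1} - \Phi_{t}\). Finally, put
\(m \coloneqq t+K^{2}+2\) and
\(a \coloneqq \gamma_{t}/(2K) = (1+K^{-2})/m\). From
\(m \geq K^{2}+1\) we get \(a \geq 1/(m-1)\), so \eqref{eq:basic} yields
\[
  \Phi_{t} \leq KM\gamma_{t}\,\frac{1+a}{1+2a}
  \leq KM\gamma_{t}\,\frac{m}{m+1} = KM\gamma_{t+1}.
  \qedhere
\]
\end{proof}

\section{Parameter-free Conditional Gradient via One Integral}
\label{sec:free}

We come to the main theorem, which is about Algorithm~\ref{alg:free}.
Its first line ensures \(h_{1} \leq 2\Phi_{0}\) by convexity, and any
other \(\Phi_{0}\) with this property would do. If \(\Phi_{0} = 0\) or
\(\varepsilon \geq 2\Phi_{0}\), then \(x_{1}\) is already
\(\varepsilon\)-optimal and no step is needed. Throughout this section
we therefore let \(0 < \varepsilon < 2\Phi_{0}\).

\begin{algorithm}
  \caption{Parameter-free lazy conditional gradient
    \citep[Algorithm~7]{BPZ19}}
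  \label{alg:free}
  \begin{algorithmic}[1]
    \REQUIRE function \(f\), vertex \(x_{1}\) of \(P\), accuracy
      \(K \geq 1\)
    \STATE \(\Phi_{0} \leftarrow
      \frac{1}{2}\max_{z \in P} \nabla f(x_{1})(x_{1}-z)\)
    \FOR{\(t = 1,2,\dots\)}
      \STATE \(v_{t} \leftarrow
        \LPsep(\nabla f(x_{t}),x_{t},\Phi_{t-1},K)\)
      \IF{\(v_{t} = \textbf{false}\)}
        \STATE \(x_{t+1} \leftarrow x_{t}\),\quad
          \(\Phi_{t} \leftarrow \Phi_{t-1}/2\)
      \ELSE
        \STATE \(x_{t+1} \leftarrow\) a minimizer of \(f\) on the
          segment \([x_{t},v_{t}]\),\quad
          \(\Phi_{t} \leftarrow \Phi_{t-1}\)
      \ENDIF
    \ENDFOR
  \end{algorithmic}
\end{algorithm}

\begin{theorem}
  \label{thm:main}
  Let \(f\) be convex with curvature at most \(C\). Then
  Algorithm~\ref{alg:free} satisfies
  \(f(x_{T+1}) - f(x^{*}) \leq \varepsilon\) whenever
  \[
    T \geq N(\varepsilon) \coloneqq
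    \log \frac{2\Phi_{0}}{\varepsilon}
    + 4K \ln \frac{2\Phi_{0}}{\varepsilon}
    + \frac{8K^{2}C}{\varepsilon}.
  \]
\end{theorem}

\begin{proof}
The inequality \(h_{t} \leq 2\Phi_{t-1}\) holds at the start and, by
\eqref{eq:negative}, after every halving. As \(h_{t}\) never increases,
it holds for all \(t\). Suppose that \(h_{T+1} > \varepsilon\). Then
\(2\Phi_{T} > \varepsilon\), so fewer than
\(\log(2\Phi_{0}/\varepsilon)\) of the first \(T\) calls are negative.

Let call \(t \leq T\) be positive and let \(0 < \eta \leq 2\Phi_{t-1}\).
The line search does at least as well as the step size
\(\gamma \coloneqq \eta/(\eta+2KC)\), which lies in \([0,1]\) and
satisfies \(C\gamma \leq \eta/(2K)\). By \eqref{eq:positive}, with \(w\)
as in \eqref{eq:w},
\begin{equation}
  \label{eq:key}
  h_{t} - h_{t+1}
  \geq \gamma \left( \frac{\eta}{2K} - \frac{C\gamma}{2} \right)
  \geq \frac{\gamma\eta}{4K}
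  = \frac{1}{w(\eta)}.
\end{equation}
In particular \(w \geq 1/(h_{t}-h_{t+1})\) on \([h_{t+1},h_{t}]\), so
\(w\) has integral at least \(1\) over this interval. These intervals
have disjoint interiors and lie in \([\varepsilon,2\Phi_{0}]\). Hence
the number of positive calls is at most
\[
  \int_{\varepsilon}^{2\Phi_{0}} w(\eta)\,d\eta
  \leq 4K \ln \frac{2\Phi_{0}}{\varepsilon}
  + \frac{8K^{2}C}{\varepsilon}.
\]
Adding the two counts gives \(T < N(\varepsilon)\).
\end{proof}

We check that this contains the original theorem with its exact
constants, even when the term
\(\lceil \log(\Phi_{0}/(KC)) \rceil\) in \eqref{eq:BPZ} is negative.

\begin{corollary}
  \label{cor:original}
  Algorithm~\ref{alg:free} has \(h_{t} \leq \varepsilon\) for some \(t\)
  satisfying \eqref{eq:BPZ}, and for all later \(t\). Moreover,
  \(h_{T+1} \leq (10K\Phi_{0} + 8K^{2}C)/T\) for all \(T \geq 1\).
\end{corollary}

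\begin{proof}
For \(u > 0\) we have \(2^{u} \geq (e \ln 2)u \geq \sqrt{2}\,u\), that
is, \(\log u \leq u - 1/2\). Thus
\[
  \ln \frac{2\Phi_{0}}{\varepsilon}
  \leq \log \frac{2\Phi_{0}}{\varepsilon}
  = \log \frac{\Phi_{0}}{KC} + \log \frac{2KC}{\varepsilon}
  \leq \log \frac{\Phi_{0}}{KC} + \frac{2KC}{\varepsilon} - \frac{1}{2}.
\]
So the right-hand side of \eqref{eq:BPZ} is at least
\(N(\varepsilon) + 2K\), and we may take
\(t = \lceil N(\varepsilon) \rceil + 1\). The second claim follows by
bounding both logarithms in \(N(\varepsilon)\) by their argument, which
gives \(N(\varepsilon) \leq (10K\Phi_{0} + 8K^{2}C)/\varepsilon\).
\end{proof}

The epoch argument also shows when the algorithm can \emph{certify} its
accuracy, a fact used by \citet{LPZZ17}. The integral gives such a bound
as well.

\begin{corollary}
  If \(T \geq N(\varepsilon) + 4K + 8K^{2}C/\varepsilon\), then one of
  the first \(T\) calls is negative with threshold at most
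  \(\varepsilon\), and so certifies a dual gap of at most
  \(\varepsilon\).
\end{corollary}

\begin{proof}
Otherwise \(2\Phi_{T} > \varepsilon\), and again there are fewer than
\(\log(2\Phi_{0}/\varepsilon)\) negative calls. For a positive call and
\(\eta \in [h_{t+1},h_{t}]\), inequality \eqref{eq:key} applies to
\(\max\{\eta,\varepsilon\}\). The number of positive calls is therefore
at most \(\int_{0}^{2\Phi_{0}} w(\max\{\eta,\varepsilon\})\,d\eta\).
This exceeds the previous integral by
\(\varepsilon w(\varepsilon) = 4K + 8K^{2}C/\varepsilon\), so the two
counts add up to less than \(T\), a contradiction.
\end{proof}

\begin{remark}[Other step sizes and threshold updates]
  The proof of Theorem~\ref{thm:main} also covers the modifications in
  \citet[Remarks~4.4 and~4.5]{BPZ19}. The step size
  \(\min\{1,\Phi_{t-1}/(KC)\}\) maximizes the right-hand side of
  \eqref{eq:positive}, so it satisfies \eqref{eq:key} and may replace
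  the line search. After a negative call, any threshold with
  \(h_{t+1} \leq 2\Phi_{t} \leq \Phi_{t-1}\) may be used, such as half
  the dual gap (stopping if it is zero). One may also replace
  \(x_{t+1}\) by any better point of \(P\), as corrective methods do.
\end{remark}

\section{Lazy Online Conditional Gradient via a Maximum Principle}
\label{sec:online}

Now functions \(f_{1},f_{2},\dots\) arrive one at a time. Fix a norm
\(\norm{\cdot}\) with dual norm \(\dualnorm{\cdot}\), and let \(D > 0\)
be the diameter of \(P\). Let \(0 \leq b,s < 1\) and \(S \geq 0\). We
assume for every \(t \geq 1\) that \(f_{t}\) is \(L\)-Lipschitz, so that
\(\dualnorm{\nabla f_{t}} \leq L\), that it has curvature at most
\(Ct^{-b}\), and that it is \(St^{-s}\)-strongly convex:
\[
  f_{t}(y) \geq f_{t}(x) + \nabla f_{t}(x)(y-x)
  + St^{-s}\norm{y-x}^{2}/2 \qquad (x,y \in P).
\]
The case \(S=0\) is plain convexity. The sum
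\(F_{t} \coloneqq f_{1} + \dots + f_{t}\) has curvature at most
\(C_{t} \coloneqq Ct^{1-b}/(1-b)\) and is strongly convex with constant
\(S_{t} \coloneqq St^{1-s}\). If \(x_{t}^{*}\) minimizes \(F_{t}\) over
\(P\), then \(\nabla F_{t}(x_{t}^{*})(x-x_{t}^{*}) \geq 0\) for
\(x \in P\), and hence
\begin{equation}
  \label{eq:radius}
  \norm{x-x_{t}^{*}}
  \leq r_{t}\bigl(F_{t}(x) - F_{t}(x_{t}^{*})\bigr),
  \qquad
  r_{t}(u) \coloneqq \min\bigl\{D,\sqrt{2u/S_{t}}\bigr\},
\end{equation}
where \(r_{t} \equiv D\) if \(S=0\).

\begin{algorithm}
  \caption{Lazy online conditional gradient \citep[Algorithm~8]{BPZ19}}
  \label{alg:online}
  \begin{algorithmic}[1]
    \REQUIRE functions \(f_{t}\), vertex \(x_{1}\) of \(P\), accuracy
      \(K \geq 1\), step sizes \(\gamma_{t} \in (0,1]\)
    \STATE \(\Phi_{0} \leftarrow 0\)
    \FOR{\(t = 1,2,\dots\)}
      \STATE \label{line:U}
        \(U_{t} \leftarrow \max\{u \geq 0 :
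        u \leq \Phi_{t-1} + \dualnorm{\nabla f_{t}(x_{t})}\,r_{t}(u)\}\)
      \STATE \(\overline{\Phi}_{t} \leftarrow
        (U_{t} + C_{t}\gamma_{t}^{2}/2)/(1+\gamma_{t}/K)\)
      \STATE \(v_{t} \leftarrow
        \LPsep(\nabla F_{t}(x_{t}),x_{t},\overline{\Phi}_{t},K)\)
      \IF{\(v_{t} = \textbf{false}\)}
        \STATE \(x_{t+1} \leftarrow x_{t}\),\quad
          \(\Phi_{t} \leftarrow \overline{\Phi}_{t}\)
      \ELSE
        \STATE \(x_{t+1} \leftarrow
          (1-\gamma_{t})x_{t} + \gamma_{t}v_{t}\),\quad
          \(\Phi_{t} \leftarrow U_{t} - F_{t}(x_{t}) + F_{t}(x_{t+1})\)
      \ENDIF
    \ENDFOR
  \end{algorithmic}
\end{algorithm}

The original statement of Algorithm~\ref{alg:online} gives
Line~\ref{line:U} in closed form, namely
\[
  U_{t} = \Phi_{t-1} + \min\Bigl\{GD,\
  2\lambda + 2\sqrt{\lambda(\lambda+\Phi_{t-1})}\Bigr\},
  \qquad
  G = \dualnorm{\nabla f_{t}(x_{t})},\quad
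  \lambda = \frac{G^{2}}{2S_{t}}.
\]
The implicit form is all that we need.

\begin{theorem}
  \label{thm:online}
  Under the assumptions above, the gaps
  \(g_{t} \coloneqq F_{t}(x_{t}) - F_{t}(x_{t}^{*})\) of
  Algorithm~\ref{alg:online} satisfy the following for all \(T \geq 1\).
  \begin{enumerate}
  \item \label{item:convex}
    If \(\gamma_{t} = t^{-(1-b)/2}\), then
    \[
      \frac{g_{T}}{T} \leq A_{1}T^{-(1+b)/2},
      \qquad A_{1} \coloneqq \frac{CK}{2(1-b)} + (K+1)LD.
    \]
  \item \label{item:strong}
    If \(S > 0\) and \(\gamma_{t} = t^{(b+s-2)/3}\), then
    \[
      \frac{g_{T}}{T} \leq A_{2}T^{-(2(1+b)-s)/3},
      \qquad A_{2} \coloneqq \frac{CK}{1-b} + \frac{2(K+1)^{2}L^{2}}{S}.
    \]
  \end{enumerate}
\end{theorem}

For comparison, \citet[Theorem~5.1]{BPZ19} state the exponent
\(-(1-b)/2\) in \ref{item:convex}, and \((K+1)(K+2)\) in place of
\((K+1)^{2}\) in \ref{item:strong}. The exponents above are those of
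\citet[Theorem~3.1]{HK12}.

\begin{proof}
As in the original proof, we first show by induction that
\begin{equation}
  \label{eq:valid}
  g_{t} \leq U_{t}
  \qquad\text{and}\qquad
  F_{t}(x_{t+1}) - F_{t}(x_{t}^{*}) \leq \Phi_{t}
  \leq \overline{\Phi}_{t}.
\end{equation}
We have \(F_{t-1}(x_{t}) - F_{t-1}(x_{t}^{*}) \leq \Phi_{t-1}\), by the
induction hypothesis for \(t > 1\) and because \(F_{0}=0\) for \(t=1\).
Convexity of \(f_{t}\) and \eqref{eq:radius} then give
\(g_{t} \leq \Phi_{t-1} + \dualnorm{\nabla f_{t}(x_{t})}\,r_{t}(g_{t})\),
so \(g_{t} \leq U_{t}\). After a negative call, the rest of
\eqref{eq:valid} is \eqref{eq:negative}. After a positive call, the
lower bound on \(\Phi_{t}\) restates \(g_{t} \leq U_{t}\). The upper
bound holds because, by \eqref{eq:positive}, the step decreases
\(F_{t}\) by at least
\(\gamma_{t}\overline{\Phi}_{t}/K - C_{t}\gamma_{t}^{2}/2
= U_{t} - \overline{\Phi}_{t}\).

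To bound \(U_{T}\), consider a round with
\(u \coloneqq U_{t+1} \geq U_{t}\). Since \(r_{t+1} \leq r_{t}\),
Line~\ref{line:U} and \eqref{eq:valid} give
\[
  u - Lr_{t}(u) \leq \overline{\Phi}_{t}
  \leq \frac{u + C_{t}\gamma_{t}^{2}/2}{1+\gamma_{t}/K}.
\]
Multiplying by \(K+\gamma_{t}\) and using \(\gamma_{t} \leq 1\), we get
\begin{equation}
  \label{eq:increase}
  \gamma_{t}u \leq \frac{KC_{t}\gamma_{t}^{2}}{2} + (K+1)Lr_{t}(u).
\end{equation}
In case~\ref{item:convex}, the estimate \(r_{t}(u) \leq D\) turns this
into \(u \leq H_{t} \coloneqq A_{1}t^{(1-b)/2}\). In
case~\ref{item:strong}, the inequality of arithmetic and geometric means
bounds the last term of \eqref{eq:increase} by
\(\gamma_{t}u/2 + (K+1)^{2}L^{2}/(\gamma_{t}S_{t})\), whence
\[
  u \leq KC_{t}\gamma_{t}
  + \frac{2(K+1)^{2}L^{2}}{\gamma_{t}^{2}S_{t}}
  = A_{2}t^{(1+s-2b)/3} \eqqcolon H_{t}.
\]
Thus in both cases \(U_{t+1} \leq \max\{U_{t},H_{t}\}\) for every \(t\).
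Also \(U_{1} \leq Lr_{1}(U_{1})\), so
\(U_{1} \leq \min\{LD,2L^{2}/S\} \leq H_{1}\).

Finally, \(H_{t}\) is nondecreasing. This is clear in
case~\ref{item:convex}. In case~\ref{item:strong}, comparing strong
convexity with curvature at two points at distance \(D\) gives
\(SD^{2}t^{-s} \leq Ct^{-b}\) for all \(t\), which forces \(b \leq s\)
and so \(2b \leq 1+s\). Hence \(g_{T} \leq U_{T} \leq H_{T}\).
\end{proof}

\begin{remark}[Finite horizon]
  If the assumptions are made only for \(t \leq T\), then
  \ref{item:convex} is unaffected, while our proof of \ref{item:strong}
  requires \(2b \leq 1+s\). The last step of the original proof uses the
  same monotonicity, and hence the same condition.
\end{remark}

\section{Final Remarks}

The oracle enters our proofs only through \eqref{eq:negative} and
\eqref{eq:positive}. The results therefore hold for every compact convex
set \(P\), whether or not the oracle returns extreme points. We have not
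revisited the pairwise and local variants of \citet{BPZ19}, which rest
on decomposition lemmas for polytopes, or their construction of the
oracle from augmentation.

\end{document}
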